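# Is the Inverse Hessian Optimal? Theoretical Analysis of Covariance Design for Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies such as CMA-ES are designed on the assumption that the best sampling covariance for a convex quadratic cost is the inverse Hessian. The standard reference on the method records that this assumption has no proof. We show that it is true for the worst-case progress of one generation and false for the almost sure convergence rate. In every dimension and at every population size, the inverse Hessian is, up to scale, the unique maximizer of the worst-case quality gain. For the long-run rate of the $p$-th moment of the error, $0\le p\le2$, with optimal step sizes and large populations, it is optimal exactly when $p\ge1$. On suitable cigar functions, the inverse *square root* of the Hessian with the classical distance-proportional step size converges almost surely faster than the inverse Hessian does under any step-size rule. One identity we use is equivalent to the contraction formula of Yi et al. for sampling-based control, read as a Laplace transform in the inverse temperature.

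## 1 Introduction

An evolution strategy (ES) draws Gaussian samples around its current iterate, ranks them by cost, and moves to a weighted average of the best ones. Its best-known form, CMA-ES, also adapts the sampling covariance, and is widely used in black-box optimization and policy search.

The adaptation aims at the inverse Hessian, which turns a convex quadratic cost into the sphere function. Hansen's tutorial (2016) assumes that this covariance is optimal, and notes in a footnote that a rigorous proof is missing. The difficulty comes from averaging. The samples closest to the optimum need not have the average closest to it, so it is not clear that the sphere is the easiest case. In addition, for a closely related method with softmax weights, Yi et al. (2024) arrive at the inverse square root of the Hessian.

We study covariance design for rank-based weights and obtain three results.

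- **One generation.** The inverse Hessian uniquely maximizes the worst-case quality gain. This is exact, with no limit in the dimension or the population size.
- **Many generations.** We bound the speed of convergence in mean for all covariances and step-size rules. The inverse Hessian attains the bound as the population grows.
- **A sharp threshold.** For moments below the first, and for the almost sure rate, the inverse Hessian is not even locally optimal at large population sizes. We give a design that beats it in every dimension $d\ge2$.

The truth of the assumption therefore depends on which of the standard performance measures is used.

## 2 Preliminaries and Related Work

**Notations.** The dimension is $d\ge2$ and the population size is $N$. The subscript $i{:}N$ denotes the $i$-th best of $N$ samples, or the $i$-th smallest of $N$ independent copies of a real variable. We write $Z$ for a standard normal variable, $V$ for a $\chi^2_d$ variable, and $F_k$ for the $\chi^2_k$ distribution function.

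### 2.1 Evolution Strategies and the Inverse Hessian

When a single point survives each generation, no selection rule gets closer to the optimum than selection by distance. The best rate on the sphere is then a universal bound; see Jebalia et al. (2008) for the (1+1)-ES. With recombination, Jebalia and Auger (2010) determine the optimal step-size rule on spherical functions. Auger and Hansen (2006) point out that convergence in mean and almost sure convergence can differ.

On general quadratics, the closest work is the quality gain analysis of Akimoto et al. (2020), which extends Arnold (2005) and becomes exact in limits such as $d\to\infty$. Beyer and Melkozerov (2014) study approximate dynamics on ellipsoids. Another line of work shows that adaptation *learns* the inverse Hessian (Akimoto, 2012; Shir and Yehudayoff, 2020; Gissler, 2024), which leaves open whether it is the best matrix to learn. Gissler (2026) shows that the rate near a nondegenerate local minimum is that of the quadratic model. To our knowledge, no exact comparison of covariances was available in finite dimension with recombination.

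### 2.2 Covariance Design in Sampling-based Control

Let $J(x)=(x-x^*)^\top D(x-x^*)$ and $X\sim\mathcal N(m,\Sigma)$. In the proof of their Theorem 1, Yi et al. (2024) complete the square to show that, at each temperature $\lambda>0$,

$$\frac{\mathbb E[(X-x^*)e^{-J(X)/\lambda}]}{\mathbb E[e^{-J(X)/\lambda}]}=\Big(I+\frac2\lambda\Sigma D\Big)^{-1}(m-x^*).\tag{1}$$

They then design $\Sigma$ by optimizing this contraction. A determinant budget, an isotropic error and a low temperature lead them to $\Sigma\propto D^{-1/2}$.

For one identity in Lemma 6, we use (1) at all temperatures at once, which determines the response to any weighting of the costs. Along the slowest eigendirection, anisotropy turns out to act as independent noise added to the costs of the sphere. This is related to the chi-square expansions of Ruben (1962) and to an identity in shrinkage estimation (Bock, 1975). Our counterexample also uses the classical effect of stabilization by multiplicative noise (Khasminskii, 2012).

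## 3 Problem Formulation

Take $J$ as above with $D\succ0$, and fix a covariance $\Sigma\succ0$. The weights satisfy $w_1\ge\dots\ge w_N\ge0$, $\sum_iw_i=1$ and $w_1>w_N$. Put $\mu=1/\sum_iw_i^2$. One generation with step size $\sigma>0$ is the mean update of CMA-ES:

$$X_1,\dots,X_N\overset{\text{iid}}\sim\mathcal N(m,\sigma^2\Sigma),\qquad m'=\sum_{i=1}^Nw_iX_{i:N}.\tag{2}$$

**One generation.** Define

$$q(\Sigma)=\sup_{m\ne x^*}\ \inf_{\sigma>0}\ \frac{\mathbb E J(m')}{J(m)}.$$

Then $1-q(\Sigma)$ is the quality gain that $\Sigma$ guarantees at the best step size. We take the worst case because, for one known $m$, sampling along $m-x^*$ would make the problem one-dimensional.

**Many generations.** Fix $m_0\ne x^*$; none of our bounds depends on it. A *rule* chooses $\sigma_t>0$ from the past, and may know $D$ and $x^*$. The usual example in ES theory is $\sigma_t\propto\|m_t-x^*\|$. For $p>0$, let

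$$r_p(\Sigma)=\inf_{\text{rules}}\limsup_{t\to\infty}\big(\mathbb E\|m_t-x^*\|^p\big)^{1/(pt)},\qquad r_0(\Sigma)=\inf_{\text{rules}}\operatorname{ess\,sup}\ \limsup_{t\to\infty}\|m_t-x^*\|^{1/t}.$$

Smaller values are better. By Jensen's inequality and the Borel–Cantelli lemma, $r_p$ is nondecreasing in $p\ge0$.

**Normal coordinates.** Write $\Sigma^{1/2}D\Sigma^{1/2}=OAO^\top$, with $O$ orthogonal and $A=\operatorname{diag}(a_1\ge\dots\ge a_d)$. Let $y=O^\top\Sigma^{-1/2}(m-x^*)$ and $h=y/\sigma$. Then (2) becomes

$$x_i=h+z_i,\qquad f_i=x_i^\top Ax_i,\qquad y'=\sigma\sum_iW_ix_i,\tag{3}$$

where the $z_i\sim\mathcal N(0,I)$ are independent and $W_i$ is the weight assigned to the rank of $f_i$. Scaling $A$ changes nothing, and $\Sigma\propto D^{-1}$ corresponds to $A\propto I$.

## 4 Main Theoretical Results

We ask whether $D^{-1}$ minimizes $q$, and whether it minimizes $r_p$. Section 4.1 answers the first question. Sections 4.2 and 4.3 address the second. Proofs are in Appendix A.

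### 4.1 Optimal Covariance for One Generation

**Theorem 1.** *For every $d$, $N$, $w$, $D$ and $\Sigma$, we have $q(\Sigma)\ge q(D^{-1})$, with equality only if $\Sigma\propto D^{-1}$.*

This proves the assumption behind CMA-ES for the worst-case quality gain, including the small populations used in practice.

### 4.2 Long-Run Convergence in Mean

Let $\rho_{d,N}=\frac1d\sum_iw_i\,\mathbb EV_{i:N}$, which lies in $(0,1)$.

**Theorem 2.** *For every $d$, $N$, $w$, $D$, $\Sigma$ and $1\le p\le2$,*

$$r_p(\Sigma)\ge\rho_{d,N},\qquad r_p(D^{-1})^2\le\rho_{d,N}^2+\frac9{\sqrt\mu}.$$

So no covariance improves the squared rate of the inverse Hessian by more than $9/\sqrt\mu$, whatever the dimension or the conditioning.

### 4.3 A Threshold for Large Populations

**Assumption 1.** *As $N\to\infty$, the functions $\omega_N(u)=Nw_{\lceil Nu\rceil}$ converge in $L^4(0,1)$ to a nonconstant function $\omega$, taken nonincreasing.*

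**Example 1.** Averaging the best half gives $\omega=2\cdot\mathbf 1_{(0,1/2)}$ and $\|\omega-1\|_2^2=1$. The default CMA-ES weights $w_i\propto(\log\frac{N+1}{2i})_+$ give $\omega(u)=2(\log\frac1{2u})_+$ and $\|\omega-1\|_2^2=3$.

For $k\ge1$, put $\rho_k=\frac1k\int_0^1\omega(u)F_k^{-1}(u)\,du$.

**Theorem 3.** *Fix $d\ge2$ and $D$, and let $N\to\infty$ under Assumption 1.*

1. *For $0\le p\le2$, we have $r_p(D^{-1})\to\rho_d$.*
2. *For $1\le p\le2$ and every $\Sigma\not\propto D^{-1}$, we have $\liminf r_p(\Sigma)>\rho_d$.*
3. *For $0\le p<1$, there are matrices $\Sigma$ arbitrarily close to $D^{-1}$ with $\limsup r_p(\Sigma)<\rho_d$.*

The case $p=0$ shows that, with recombination, the best almost sure rate on the sphere is no longer a universal bound.

## 5 A Design that Beats the Inverse Hessian

For a diagonal $A\succeq0$ with $A\ne0$, let $U_A$ be the uniform variable obtained by applying to $z^\top Az$ its own distribution function. Define

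$$\gamma_j(A)=\mathbb E[\omega(U_A)z_j^2],\qquad\nu_j(A)=\mathbb E[\omega(U_A)^2z_j^2].$$

When $N$ and $\sigma/\|y\|$ are large, the update contracts coordinate $j$ by $\gamma_j(A)$, much as in (1). It also adds nearly Gaussian noise of variance $\nu_j(A)\sigma^2/N$.

In one dimension such noise can help. For $0<p<1$ we have $\mathbb E|1+sZ|^p=1-\frac12p(1-p)s^2+o(s^2)$, so

$$\kappa_p:=\min_{s>0}\big(\mathbb E|1+sZ|^p\big)^{1/p}<1.$$

Our design weakens selection on one coordinate and lets the noise make up the difference there. Selection then acts more strongly on the other coordinates.

For $A=\operatorname{diag}(1,\dots,1,a)$, write $\gamma_\perp(a)=\gamma_1(A)$ and $\gamma_\parallel(a)=\gamma_d(A)$. Split $y=(y_\perp,y_d)$.

> **Algorithm 1.** Input: $a_N\in(0,1)$ and $\theta>0$.
> 1. Choose $\Sigma$ so that $A=\operatorname{diag}(1,\dots,1,a_N)$.
> 2. At each generation, set $\sigma=\theta N^{1/4}\big(\|y_\perp\|^2+\sqrt N\,y_d^2\big)^{1/2}$ and apply (2).

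**Theorem 4.** *Under Assumption 1, $\gamma_\perp(a)<\rho_d$ for all $a\in[0,1)$. Suppose that $a_N\to a$, $0<p<1$ and $\kappa_p\gamma_\parallel(a)<\gamma_\perp(a)$. Then, for some $\theta>0$, the $p$-th moment rate and the almost sure rate of Algorithm 1 are at most $\gamma_\perp(a)+o(1)$ as $N\to\infty$.*

One instance uses exactly the covariance of Yi et al. and the classical step size.

**Corollary 5.** *Let Assumption 1 hold and let $d\ge1+50\|\omega-1\|_2^2$. Consider the cigar $D=\operatorname{diag}(1,\dots,1,1/N)$. There are $\theta>0$ and $\varepsilon_N\to0$ such that:*

- *with $\Sigma=D^{-1/2}$ and $\sigma_t=\theta N^{1/4}\|m_t-x^*\|$, almost surely $\limsup_t\|m_t-x^*\|^{1/t}\le\rho_{d-1}+\varepsilon_N$;*
- *with $\Sigma=D^{-1}$ and any rule, almost surely $\liminf_t\|m_t-x^*\|^{1/t}\ge\rho_d-\varepsilon_N$.*

*Moreover, $\rho_{d-1}<\rho_d$.*

The square-root covariance thus converges as fast as the inverse Hessian would with one variable fewer. For the weights of Example 1, the condition reads $d\ge51$ and $d\ge151$, respectively.

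## 6 Limitations and Future Work

We do not prove that $D^{-1}$ exactly minimizes $r_2$ at each finite $N$. Theorem 2 leaves a gap of $9/\sqrt\mu$. The counterexample needs a large population, with no explicit threshold, and a rule that knows the distance to the optimum. It concerns the usual idealized model of optimal step sizes, and makes no claim about practical rules such as cumulative step-size adaptation. Negative weights are not covered. The covariance that minimizes $r_0$ remains unknown.

## Appendix A. Proof Details

We work in the coordinates (3).

### A.1 From Softmax Weights to Rank Weights

**Lemma 6.** *Normalize $a_d=1$. Let $x=h+z$ and $f=x^\top Ax$. There are independent nonnegative variables $V\sim\chi_d^2$, $S$ and $T$ such that, for bounded measurable $g$,*

$$\mathbb Eg(f)=\mathbb Eg(V+S+T),\qquad\mathbb E[x_d\,g(f)]=\frac{h_d}d\,\mathbb E[V\,g(V+S+T)].$$

*The law of $S$ depends only on $A$, and $\mathbb P(S=0)=(\det A)^{-1/2}$. Also, $\sum_{j<d}a_jz_j^2$ has the law of the independent sum $\chi^2_{d-1}+S$.*

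*Proof.* For $s\ge0$,

$$\mathbb Ee^{-sf}=\prod_j(1+2sa_j)^{-1/2}\exp\Big(-\frac{sa_jh_j^2}{1+2sa_j}\Big).$$

Let $S$ and $T$ be compound Poisson, with respective Lévy densities

$$\sum_j\frac{e^{-t/(2a_j)}-e^{-t/2}}{2t}\qquad\text{and}\qquad\sum_j\frac{h_j^2}{4a_j}e^{-t/(2a_j)},\qquad t>0.$$

The first is nonnegative because $a_j\ge1$. By Frullani's integral, its total mass is $\frac12\log\det A$, and

$$\mathbb Ee^{-sS}=\prod_j\Big(\frac{1+2s}{1+2sa_j}\Big)^{1/2}.$$

The transform $\mathbb Ee^{-sT}$ is the product of the exponential factors above. This proves both equalities in law.

By (1) with $\lambda=1/s$, we have $\mathbb E[x_de^{-sf}]=h_d(1+2s)^{-1}\mathbb Ee^{-sf}$. We also have $\frac1d\mathbb E[Ve^{-sV}]=(1+2s)^{-1}\mathbb Ee^{-sV}$. So the remaining identity holds for every $g(t)=e^{-st}$. Uniqueness of Laplace transforms of finite signed measures extends it to all $g$. ∎

Given the other costs, $W_i$ is a bounded function of $f_i$. Lemma 6 therefore gives

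$$\mathbb Ey_d'=\beta y_d,\qquad\beta=\frac1d\,\mathbb E\sum_iW_iV_i\ \ge\ \rho_{d,N}.\tag{4}$$

In the formula for $\beta$, the ranks are those of independent copies $V_i+S_i+T_i$. The inequality holds because ranking by $V_i$ minimizes the sum.

### A.2 Proof Details for Theorem 1

Normalize $a_d=1$ and take $y=e_d$, so that $h=\eta e_d$ with $\eta=1/\sigma$. Put $Q_A(\sigma)=\mathbb E[y'^\top Ay']$. Then $q(\Sigma)\ge\inf_\sigma Q_A(\sigma)$. By rotation invariance, $q(D^{-1})=\inf_\sigma Q_I(\sigma)$.

**Part 1: Comparison at equal step size.** For $j<d$, flipping the sign of $x_{ij}$ preserves both the law and the ranks. Hence

$$Q_A(\sigma)=\sigma^2\,\mathbb E\Big[\sum_iW_i^2f_i+\sum_{i\ne k}W_iW_kx_{id}x_{kd}\Big].$$

By Lemma 6, $(x_{id},f_i)$ has the law of $(x_{id},R_i^2+S_i)$, where $R_i=\|x_i\|$ and $S_i$ is independent of $x_i$. We use this representation from now on.

Let $M(b)=\mathbb Ee^{b\zeta_d}$, with $\zeta$ uniform on the unit sphere. Then

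$$\phi_i:=\mathbb E[x_{id}\mid R_i]=R_i\,(\log M)'(\eta R_i).$$

Since $\log M$ is even and convex, $\phi_i$ is a nonnegative nondecreasing function of $R_i$. Conditioning on all the pairs $(R_i,S_i)$ gives

$$Q_A(\sigma)=\sigma^2\,\mathbb E\Big[\sum_iW_i^2S_i+\Phi(W)\Big],\qquad\Phi(W)=\sum_iW_i^2R_i^2+\sum_{i\ne k}W_iW_k\phi_i\phi_k.\tag{5}$$

If $R_i<R_k$ and $W_i<W_k$, then exchanging these two weights lowers $\Phi$ by

$$(W_k^2-W_i^2)(R_k^2-R_i^2)+2(W_k-W_i)(\phi_k-\phi_i)\sum_{l\ne i,k}W_l\phi_l>0.$$

So $\Phi$ is smallest when the samples are ranked by $R_i$, which is the ranking for $A=I$. Therefore

$$Q_A(\sigma)\ge Q_I(\sigma)+\frac{\sigma^2}\mu\,\mathbb E\min_iS_i.\tag{6}$$

**Part 2: Strictness.** We have $Q_I(\sigma)=1+2\sigma\,\mathbb E\sum_iW_iz_{id}+O(\sigma^2)$. As $\sigma\to0$, the ranks become those of the $z_{id}$, so the expectation tends to $\sum_iw_i\mathbb EZ_{i:N}$. This is negative because the weights are monotone and $w_1>w_N$. Thus $q(D^{-1})<1$.

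If $A\ne I$, then $\mathbb E\min_iS_i$ is positive and independent of $\sigma$. So (6) keeps $Q_A$ uniformly above $q(D^{-1})$ on every interval $[\sigma_0,\infty)$ with $\sigma_0>0$. As $\sigma\to0$, we have $Q_A(\sigma)\to1$. Hence $\inf_\sigma Q_A(\sigma)>q(D^{-1})$. ∎

### A.3 Proof Details for Theorem 2

**Part 1: Lower bound.** Under any rule, (4) and Jensen's inequality give $\mathbb E|y_{t+1,d}|\ge\rho_{d,N}\mathbb E|y_{t,d}|$. Also $y_{1,d}\ne0$ almost surely, since it equals one of finitely many nondegenerate Gaussian variables. Hence $r_p(\Sigma)\ge r_1(\Sigma)\ge\rho_{d,N}$.

**Part 2: Upper bound.** Take $A=I$. The rule $\sigma_t=\|y_t\|/\eta$ gives $r_2(D^{-1})^2\le Q_I(1/\eta)$.

The moments of $\zeta_d$ satisfy $\mathbb E\zeta_d^{2k+2}=\frac{2k+1}{d+2k}\mathbb E\zeta_d^{2k}$. Comparing power series gives $M'(b)\le bM(b)/d$ for $b\ge0$, so $\phi_i\le\eta R_i^2/d$.

Since $W_i^2$ and $R_i^2$ are oppositely ordered, Chebyshev's sum inequality gives

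$$\sum_iW_i^2R_i^2\le\frac1{\mu N}\sum_iR_i^2.\tag{7}$$

The right side has mean $(d+\eta^2)/\mu$.

Let $G=\sum_iW_iR_i^2=\min_\pi\sum_iw_{\pi(i)}\|h+z_i\|^2$. Choosing the permutation that sorts the $\|z_i\|$ shows that $\mathbb EG\le d\rho_{d,N}+\eta^2$. Almost everywhere, $\|\nabla G\|^2=4\sum_iW_i^2R_i^2$. The Gaussian Poincaré inequality then gives $\operatorname{Var}G\le4(d+\eta^2)/\mu$.

Set $\delta=\mu^{-1/2}\le1$ and $\eta^2=d\delta$. By (5),

$$Q_I(1/\eta)\le\frac{d+\eta^2}{\mu\eta^2}+\frac{\mathbb EG^2}{d^2}\le\delta(1+\delta)+(\rho_{d,N}+\delta)^2+\frac{4(1+\delta)\delta^2}d\le\rho_{d,N}^2+9\delta.\qquad∎$$

### A.4 Proof Details for the Large-Population Limit

Assumption 1 is in force from here on. In particular, $\mu=N/\int\omega_N^2$ is of order $N$.

**Lemma 7.** *Let $U_1,\dots,U_N$ be independent and uniform, and assign the weights by their ranks. Then $\|NW_1-\omega(U_1)\|_{L^4}\to0$.*

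*Proof.* The rank of $U_1$, divided by $N$, tends to $U_1$ almost surely. By monotonicity, $\omega_N(u_N)\to\omega(u)$ whenever $u_N$ tends to a continuity point $u\in(0,1)$ of $\omega$. So $NW_1\to\omega(U_1)$ almost surely. The norms also converge, because $\mathbb E(NW_1)^4=\int\omega_N^4$. Together these give convergence in $L^4$. ∎

The lemma applies to any independent, identically distributed atomless costs, with an error that does not depend on their law. In particular, $\rho_{d,N}\to\rho_d=\gamma_j(I)$.

**Lemma 8.** *Let $N\to\infty$, with diagonal $A_N\to A\ne0$ and $h_N\to h\in\mathbb R^d$. Then*

$$y_j'=\hat\gamma_jy_j+\frac\sigma{\sqrt N}\,\xi_j,$$

*where $\hat\gamma_j$ and $\xi_j$ are bounded in $L^2$, and $\hat\gamma_j$ converges in $L^1$ to a constant. If $h=0$, this constant is $\gamma_j(A)$, and $\xi$ converges in law to $\mathcal N(0,\operatorname{diag}\nu_j(A))$. The functions $\gamma_j$ are continuous.*

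*Proof.* Let $U_i^N$ be the uniform variable obtained from $f_i$ through its distribution function. Let $U_i$ be its counterpart for $(A,h)$. The limiting distribution function is continuous, so $U_i^N\to U_i$ almost surely. Thus $\omega(U_i^N)\to\omega(U_i)$ almost surely, and also in $L^4$ because the laws agree. Taking $h_N=0$ proves the continuity of $\gamma_j$.

Combine this with Lemma 7, Hölder's inequality and the law of large numbers. For $k\in\{1,2,3\}$ and functions $g_N\to g$ in Gaussian $L^4$, we obtain

$$\frac1N\sum_i(NW_i)^kg_N(z_i)\longrightarrow\mathbb E[\omega(U_1)^kg(z_1)]\quad\text{in }L^1.\tag{8}$$

Now condition on all the $|x_{ij}|$, which determine the weights. The signs $s_{ij}$ of the $x_{ij}$ are then independent, with means $t_{ij}=\tanh(h_{N,j}|x_{ij}|)$. The decomposition holds with

$$\hat\gamma_j=\sum_iW_i|x_{ij}|\frac{t_{ij}}{h_{N,j}},\qquad\xi_j=\sqrt N\sum_iW_i|x_{ij}|(s_{ij}-t_{ij}),$$

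where the quotient means $|x_{ij}|$ if $h_{N,j}=0$.

Since $0\le\hat\gamma_j\le\sum_iW_ix_{ij}^2$, we have $\mathbb E\hat\gamma_j^2\le\mathbb E[(NW_1)^2x_{1j}^4]$. Also $\mathbb E\xi_j^2\le\mathbb E[(NW_1)^2x_{1j}^2]$. Both bounds are uniform in $N$. The convergence of $\hat\gamma_j$ is (8) with $k=1$.

If $h=0$, then (8) with $k=2$ shows that the conditional variance of $\xi_j$ tends to $\nu_j(A)>0$. With $k=3$, it shows that the sum of the conditional absolute third moments tends to zero. The $\xi_j$ are conditionally independent, so Lyapunov's central limit theorem finishes the proof. ∎

We also need a classical rearrangement fact.

**Lemma 9.** *Let $X\in L^2$ be a nondecreasing function of a uniform variable $U$, and let $\Omega$ have the law of $\omega(U)$. Then $\mathbb E[\Omega X]\ge\mathbb E[\omega(U)X]$. If $X$ is atomless, equality forces $\Omega=\omega(U)$ almost surely.*

*Proof.* Write $\Omega=\int_0^\infty\mathbf 1\{\Omega>t\}\,dt$. Among events $E$ of the same probability, the lower tail $\{\omega(U)>t\}$ minimizes $\mathbb E[X\mathbf 1_E]$. If $X$ is atomless, the minimizer is unique up to null sets. ∎

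### A.5 Proof Details for Theorem 4

**Part 1: The other coordinates contract faster.** Let $A=\operatorname{diag}(1,\dots,1,a)$ with $0\le a<1$. Since $\omega$ is nonconstant, some superlevel set of $\omega(U_I)$ is a ball. The corresponding set for $\omega(U_A)$ is a nonspherical ellipsoid or a cylinder. So the two variables differ with positive probability.

Lemma 9, applied to $z^\top Az$ and then to $\|z\|^2$, gives

$$(d-1)\gamma_\perp+a\gamma_\parallel<(d-1+a)\rho_d,\qquad(d-1)\gamma_\perp+\gamma_\parallel\ge d\rho_d.$$

Subtracting $a$ times the second inequality from the first yields $\gamma_\perp<\rho_d$.

**Part 2: A Lyapunov function.** Let $\xi\sim\mathcal N(0,\operatorname{diag}\nu_j(A))$. Choose $\theta>0$ so that $\mathbb E|\gamma_\parallel+\theta\xi_d|^p=(\kappa_p\gamma_\parallel)^p$. By the hypothesis, there is $B>0$ with

$$\theta^p\,\mathbb E\|\xi_\perp\|^p+B(\kappa_p\gamma_\parallel)^p\le B\gamma_\perp^p.$$

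Put $L(y)=\|y_\perp\|^p+B|y_d|^p$.

Take $N\to\infty$ along any sequence, together with points $y_N\to y$ in the compact set $\{L=1\}$. The rule satisfies $\sigma\ge\theta N^{1/4}\|y_N\|$, so $h_N\to0$. It also satisfies $\sigma/\sqrt N\to\theta|y_d|$. By Lemma 8, $y_N'$ is bounded in $L^2$ and converges in law to

$$\big(\gamma_\perp y_\perp+\theta|y_d|\xi_\perp,\ \ \gamma_\parallel y_d+\theta|y_d|\xi_d\big).$$

Since $t\mapsto t^p$ is subadditive,

$$\lim\mathbb EL(y_N')\le\gamma_\perp^p\|y_\perp\|^p+\big(\theta^p\mathbb E\|\xi_\perp\|^p+B(\kappa_p\gamma_\parallel)^p\big)|y_d|^p\le\gamma_\perp^p.$$

By compactness and scale invariance, $\mathbb EL(y')\le(\gamma_\perp+o(1))^pL(y)$ uniformly in $y\ne0$. Iterating gives the moment rate. Markov's inequality and the Borel–Cantelli lemma give the almost sure rate. ∎

### A.6 Proof Details for the Almost Sure Rate of the Inverse Hessian

Let $A=I$. By rotation and scaling, it is enough to study one step from $y=e_d$. Put $\eta=1/\sigma$ and $\tau=\sigma/\sqrt N$. The constants $c,K>0$ may change from line to line, and depend only on $d$ and the weight sequence.

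**Lemma 10.** *For large $N$, all $\sigma>0$ and all $0<\varepsilon\le c$,*

$$\mathbb P(|y_d'|\le\varepsilon)\le\min\big\{N!\,\varepsilon,\ K\varepsilon^{2/3}+Ke^{-cN}\big\}.$$

*Proof.* For each permutation $\pi$, the variable $\sigma\sum_iw_{\pi(i)}x_{id}$ is Gaussian with mean 1. Its density on $[-\frac12,\frac12]$ is at most $2/\sqrt{2\pi e}<\frac12$. A union bound gives the first estimate.

For the second, choose $\alpha>0$ so that, for large $N$, at least $2\alpha N$ weights are at least $\alpha/N$. Let $b_i$ be the norm of the last two coordinates of $x_i$. Choose $\delta>0$ so that, for all $\eta$, the inequalities

$$|x_{id}|\ge\delta(1+\eta),\qquad b_i\le(1+\eta)/\delta$$

hold together with probability at least $1-\alpha/2$.

Let $E$ be the event that $\sum_i\|x_i\|^2\le KN(1+\eta)^2$, and that at least $\alpha N$ indices satisfy both these inequalities and $W_i\ge\alpha/N$. Chernoff bounds give $\mathbb P(E^c)\le Ke^{-cN}$.

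*Conditioning on absolute values.* Given all the $|x_{ij}|$, we have $y_d'=\sum_i\sigma W_i|x_{id}|s_{id}$, with independent signs of nonnegative mean. On $E$, the conditional mean is at least

$$\alpha^2\delta\,\frac{1+\eta}\eta\tanh(\delta\eta)\ge c.$$

By (7), the squared coefficients sum to at most $K(1+\sigma)^2/N$. For small $\varepsilon$, Hoeffding's inequality gives

$$\mathbb P(|y_d'|\le\varepsilon,\,E)\le e^{-cN/(1+\sigma)^2}.$$

This proves the lemma for $\sigma\le1$. For $\sigma>1$, the right side is at most $K\tau^2$.

*Conditioning on radii.* Let $\sigma>1$. Condition instead on the $b_i$ and on the first $d-2$ coordinates of all samples. These determine the weights. They also determine the event $E'\supset E$ that at least $\alpha N$ indices have $W_i\ge\alpha/N$ and $\delta\le b_i\le2/\delta$.

Now $y_d'=\sum_i\sigma W_ib_i\cos\vartheta_i$, where the angles are independent with densities proportional to $e^{\eta b_i\cos\vartheta}$. For the indices just described, this density is at least $e^{-4/\delta}$ times the uniform one. The cosine of a uniform angle has the Bessel function $J_0$ as its characteristic function, and $1-|J_0(s)|\ge c\min(1,s^2)$. So on $E'$, the conditional characteristic function of $y_d'$ at $t$ has modulus at most

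$$\big(1-c\min(1,\sigma^2t^2/N^2)\big)^{\alpha N}\le e^{-c\min(N,\,\tau^2t^2)}.$$

Esseen's inequality (1966) states that $\mathbb P(|X|\le\varepsilon)\le K\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\mathbb Ee^{\mathrm itX}|\,dt$, with $K$ absolute. It gives

$$\mathbb P(|y_d'|\le\varepsilon,\,E')\le K(\varepsilon/\tau+e^{-cN}).$$

Since $\min(\tau^2,\varepsilon/\tau)\le\varepsilon^{2/3}$, the lemma follows. ∎

**Lemma 11.** *There are $\varepsilon_N\to0$ such that, for $A=I$ and every rule, $\liminf_t\|y_t\|^{1/t}\ge\rho_d-\varepsilon_N$ almost surely.*

*Proof.* Let $\ell=\min(\log\|y'\|,N)$. We first show that

$$\liminf_{N\to\infty}\ \inf_{\sigma>0}\mathbb E\ell\ge\log\rho_d.\tag{9}$$

For large $B$, integrating Lemma 10 gives, uniformly in $\sigma$,

$$\mathbb E(-\ell-B)_+\le Ke^{-2B/3}+\int_0^\infty\min(N!e^{-s},Ke^{-cN})\,ds.\tag{10}$$

Splitting the integral at $s=\log N!+N$ shows that it tends to zero as $N\to\infty$.

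Take any sequence $\sigma_N$, and pass to a subsequence on which $\sigma$ and $\tau$ converge in $[0,\infty]$. There are four cases.

- If $\sigma\to0$, then $y'=e_d+\sigma\sum_iW_iz_i\to e_d$ in $L^1$. So $\ell\to0\ge\log\rho_d$ in probability.
- If $\sigma$ has a finite positive limit, then $y_d'$ converges in $L^1$ to a constant by Lemma 8. By (4), this constant is at least $\rho_d$.
- If $\sigma\to\infty$ and $\tau$ has a finite limit, then $y'$ converges in law to an isotropic, possibly degenerate, Gaussian with mean $\rho_de_d$. Since $\log\|\cdot\|$ is subharmonic for $d\ge2$, the expected log-norm of this limit is at least $\log\rho_d$.
- If $\tau\to\infty$, then $\|y'\|\to\infty$ in probability by Lemma 8.

In each case, Fatou's lemma gives $\liminf\mathbb E\max(\ell,-B)\ge\log\rho_d$. Using (10) and letting $B\to\infty$ proves (9).

Now fix a large $N$ and a rule. Put $\ell_t=\min(\log(\|y_{t+1}\|/\|y_t\|),N)$. By the first bound of Lemma 10, the $\ell_t$ have uniformly bounded conditional second moments. The strong law for martingale differences gives $\liminf_t\frac1t\log\|y_t\|\ge\inf_\sigma\mathbb E\ell$ almost surely. Together with (9), this proves the lemma. ∎

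### A.7 Proof Details for Theorem 3 and Corollary 5

**Theorem 3, statement 1.** Lemma 11 gives $\liminf r_0(D^{-1})\ge\rho_d$. Theorem 2 gives $\limsup r_2(D^{-1})\le\rho_d$. The claim follows by monotonicity in $p$.

**Theorem 3, statement 2.** Normalize $a_d=1$. Since $A\ne I$, we have $0<\mathbb P(S=0)<1$. By Part 1 of Appendix A.3, it suffices to show that $\liminf_N\inf_h\beta>\rho_d$, with $\beta$ as in (4).

By Lemma 7, $d\beta=\mathbb E[\Omega V]+o(1)$ uniformly in $h$. Here $\Omega=\omega(F(V+S+T))$, and $F$ is the distribution function of $V+S+T$.

Let $\tilde V=\mathbb E[V\mid V+S]$. Let $U^*$ be the uniform quantile rank of $\tilde V$, with ties broken by an independent variable, and put $\Omega^*=\omega(U^*)$. Since $T$ is independent of $(V,S)$, Lemma 9 gives

$$\mathbb E[\Omega V]=\mathbb E[\Omega\tilde V]\ge\mathbb E[\Omega^*\tilde V]=\mathbb E[\Omega^*V]\ge d\rho_d.$$

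The quantity $\mathbb E[\Omega^*V]$ does not depend on $h$, so it remains to show that the last inequality is strict.

Equality would force $\Omega^*=\omega(F_d(V))$. Since $\omega$ is nonconstant, there would then be $b\in(0,\infty)$ with $\mathbb P(V\le b\mid V+S)\in\{0,1\}$ almost surely. But $\mathbb P(S=0\mid V+S)>0$ almost surely, because $S$ has an atom at zero and $V$ has a positive density. So $\mathbb P(V\le b\mid V+S)$ would vanish on $\{V+S>b\}$. This contradicts $\mathbb P(V\le b<V+S)>0$.

**Theorem 3, statement 3.** By monotonicity we may assume $p>0$. Take $\Sigma=D^{-1/2}\operatorname{diag}(1,\dots,1,a)D^{-1/2}$. As $a\uparrow1$, both $\gamma_\perp(a)$ and $\gamma_\parallel(a)$ tend to $\rho_d>0$. So $\kappa_p\gamma_\parallel(a)<\gamma_\perp(a)$ for all $a<1$ close enough to 1. Theorem 4, with $a_N=a$, gives $\limsup r_p(\Sigma)\le\gamma_\perp(a)<\rho_d$. ∎

**Corollary 5.** With $\Sigma=D^{-1/2}$, we have $a_N=N^{-1/2}\to0$ and $\|m-x^*\|^2=\|y_\perp\|^2+\sqrt Ny_d^2$. So the stated rule is Algorithm 1.

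We have $\gamma_\parallel(0)=1$ and $\gamma_\perp(0)=\rho_{d-1}$, and Theorem 4 gives $\rho_{d-1}<\rho_d$. By the Cauchy–Schwarz inequality and the condition on $d$,

$$\rho_{d-1}\ge1-\|\omega-1\|_2\sqrt{2/(d-1)}\ge\tfrac45.$$

It remains to find $p$ with $\kappa_p<\frac45$. The variable $(\sqrt2+Z)^2$ has the law of $\chi^2_{1+2P}$, where $P$ is Poisson with mean 1. Writing $\psi$ for the digamma function,

$$2\,\mathbb E\log\Big|1+\frac Z{\sqrt2}\Big|=\mathbb E\psi(\tfrac12+P)=\psi(\tfrac12)+\sum_{k\ge0}\frac{\mathbb P(P>k)}{k+\frac12}.$$

Since $\sum_k\mathbb P(P>k)=1$, the series is at most

$$2(1-e^{-1})+\tfrac23(1-2e^{-1})+\tfrac25(3e^{-1}-1)<1.49.$$

Also $\psi(\frac12)<-1.96$. So the total is below $-0.47<2\log\frac45$.

As $p\downarrow0$, the quantity $(\mathbb E|1+Z/\sqrt2|^p)^{1/p}$ tends to $\exp\mathbb E\log|1+Z/\sqrt2|$. Hence $\kappa_p<\frac45$ for small $p$. Theorem 4 now gives the first claim of the corollary, and Lemma 11 gives the second. ∎
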